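# Unique Factorisation of Mealy Machines into Layers of Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical Mealy machine is *layered* if all states at the same depth are refined by the same machine. We ask whether the layers are determined by the system they describe. We answer this for reachable systems with a fixed start state and no input that merely idles. After a simple normalisation, any two layerings that cannot be refined differ only by exchanging the lengths of adjacent counters. Hence the number of layers, their sizes up to order, and all layers other than counters are invariants of the system. Such a layering can be computed from the transition table in almost linear time, and two layered descriptions can be compared in almost linear time without flattening them. If some states may stay unrefined, the grouping of the bottom-level states is still forced when the repeated parts are strongly connected, but not in general.

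**Index Terms:** Hierarchical finite state machine, identical machines, modularity, unique factorisation.

## I. Introduction

### A. Motivation

Stefansson and Johansson [1] plan optimally in systems with as many as $10^{150}$ states. They describe a system as a hierarchical Mealy machine (HiMM), a variant of statecharts [2] with costs, and store identical machines only once. Their running times depend on the number of distinct machines, their sizes and the depth.

These are properties of a description chosen by a designer. We ask whether they are also properties of the system: *if two designers each split a system into identical parts until no further split is possible, must they arrive at the same machines?*

### B. An illustrative example

Consider a corridor of six cells with unit costs. The input *forward* moves a robot one cell ahead, and out of the corridor from the last cell. The input *door* takes it out from the first cell and leaves it in place elsewhere.

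The corridor consists of two identical sections of three cells, and also of three identical sections of two cells. Neither hierarchy refines the other. The ambiguity persists if every cell is refined by another machine, or if copies of the corridor refine the states of a larger machine.

Branching suggests worse ambiguities. A complete binary tree with six levels splits into 21 subtrees of three nodes, and also into 9 subtrees of seven nodes. We show that nothing of this kind happens in a layered HiMM. Corridors are the only source of ambiguity.

### C. Contribution

The following results concern reachable machines with a fixed start state and no idle input (Definition 3).

First, we classify how two decompositions into identical parts can cross (Theorem 1). From this we deduce that normalised prime layerings are unique up to exchanges of counters (Theorem 2). There is no restriction on the number of inputs or on the cycles within a layer.

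Second, we compute a prime layering of a system $F$ in time $|\Sigma|\,|F|^{1+o(1)}$. Among all layerings of $F$, it minimises both the largest machine and the total number of stored states. It also gives an almost linear-time test of whether two layerings describe the same system.

Third, we study hierarchies that leave some states unrefined, as the two studies in [1] do. With the bottom-level states designated, their groupings cannot cross if the repeated parts are strongly connected. Without that assumption, even the sizes of the layers are not determined.

### D. Related work

The closest work is the modular decomposition of Biggar, Zamani and Shames [3]. For a machine with $n$ states and $k$ inputs, they represent all equivalent *thin* hierarchies in time $O(n^2k)$. A module is thin if no input both leaves it and labels a cycle inside it. Their theory has no costs and does not ask for identical modules. Thinness excludes the *door* input above, and the houses of [1], where a move idles at a wall but exits at the entrance. We show that requiring identical parts gives uniqueness without thinness. Decomposing machines with costs is left open in [1], and Section IV solves the layered case.

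Our theorems are modelled on Ritt's theorem on polynomial composition [4] and on Engstrom's version with greatest common divisors and least common multiples [5]. Counters factor like de Bruijn's number systems [6]. With one input, Theorem 1 is a periodicity statement in the spirit of Fine and Wilf [7].

When a machine can be left only from its start state, our product is an analogue of the rooted product of graphs [8], whose factorisation is studied in [9]. Exits from other states are what create crossings here.

Two tools have precedents. Locating equal parts of a tree by subtree sizes is folklore. Our backward parsing of overlapping blocks resembles an argument for marked morphisms in [10].

### E. Outline

Section II formulates the problem. Section III gives the uniqueness results and Section IV the algorithms. Section V treats unrefined states, and Section VI concludes. The full proofs are in the Appendix.

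### F. Notation

All machines share a finite ordered input set $\Sigma$. The empty word is $\varepsilon$. Words are ordered by length and then lexicographically. An undefined value is written $\emptyset$, and $|M|$ is the number of states of $M$.

## II. Problem Formulation

### A. Layered Machines

**Definition 1 (Mealy machine [1]).** A Mealy machine (MM) $M$ has a finite state set $Q_M$ and a start state $s_M$. For a state $q$ and an input $a$, the *outcome* $\omega_M(q,a)$ is either a pair $(q',c)$, giving the next state and a cost $c\ge0$, or $\emptyset$. In the second case $a$ is *unsupported* at $q$. An isomorphism, written $\cong$, is a bijection of states preserving the start state and all outcomes.

**Definition 2 (Product).** The MM $M\circ N$ has state set $Q_M\times Q_N$, start state $(s_M,s_N)$ and outcomes

$$
\omega((q,p),a)=\begin{cases}((q,p'),c)&\text{if }\omega_N(p,a)=(p',c),\\ ((q',s_N),c)&\text{if }\omega_N(p,a)=\emptyset,\ \omega_M(q,a)=(q',c),\\ \emptyset&\text{otherwise.}\end{cases}
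$$

The sets $\{q\}\times Q_N$ are its *blocks*. The state $(q,s_N)$ is the *entrance* of its block, and $p$ is the *position* of $(q,p)$.

The product is associative. In the terms of [1], $M_1\circ\dots\circ M_d$ is the flat machine of the HiMM in which every state of $M_i$ is refined by $M_{i+1}$.

An input is *total* in an MM if it is supported at every state. It is *idle* if it is a self-loop, of one and the same cost, at every state.

**Definition 3 (Layering).** A *system* is an MM with no idle input in which every state is reachable from the start state. A *layering* of a system $F$ is a sequence $(M_1,\dots,M_d)$ with $F\cong M_1\circ\dots\circ M_d$ and all $|M_i|\ge2$. It is *prime* if no layer is isomorphic to a product of two MMs with at least two states each.

An idle input never changes the state, so deleting it does not affect planning. The one-state system has the empty layering.

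### B. Reduced Layerings

Two features of a description are plainly arbitrary. A transition is never used if its input is total in a lower layer. An input that is idle in one layer only restarts the layer below, and could be handled there instead.

**Definition 4.** A sequence of MMs is *reduced* if no member has an idle input, and no member has a transition on an input that is total in a later member.

**Lemma 1.** *A sequence of MMs whose product is a system can be made reduced in linear time, without changing the product or the state sets.*

### C. Counters

**Definition 5 (Counter).** The counter $C_p$ has states $0,\dots,p-1$ and start state $0$. Each input $a$ is of one of three kinds:

- a *step* input moves $i$ to $i+1$ at cost $c_a$ for $i<p-1$, and is unsupported at $p-1$;
- a *hold* input keeps $i$ fixed at cost $c_a$ for $i>0$, and is unsupported at $0$;
- a *free* input is unsupported everywhere.

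At least one input is a step input. The kinds and costs form the *signature*. A *capped counter* is a product $I\circ C_p$, where $I$ is any one-state MM.

The cap $I$ redirects some exits to state $0$, so a cycle with equal costs is a capped counter. For a common signature, the map $(i,j)\mapsto iq+j$ shows that $C_p\circ C_q\cong C_{pq}$.

**Definition 6 (Exchange).** An exchange replaces consecutive layers $(I\circ C_p,\,C_q)$ by $(I\circ C_q,\,C_p)$, where the counters have the same signature.

An exchange does not change the product.

### D. Problem Statement

Given a system $F$, we want to (i) describe all its reduced prime layerings, (ii) compute one, and (iii) determine what survives when some states are left unrefined. Layers are always taken up to isomorphism.

## III. Uniqueness of the Layers

### A. One Decomposition per Block Size

Let $\Lambda(F)$ be the set of sizes $|N|$ over all decompositions $F\cong M\circ N$.

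The *name* of a state in a reachable MM is the least word leading to it from the start state. We identify states with their names. Names are closed under prefixes, so they form a tree. Let $\nu_F(v)$ be the number of names with prefix $v$, including $v$ itself.

**Lemma 2.** *Let $F=M\circ N$ be reachable and let $n=|N|$. Then $M$ and $N$ are reachable, and the following hold.*

1. *The state with entrance $e$ and position $p$ has name $ep$.*
2. *$\nu_F(ep)\equiv\nu_N(p)\pmod n$. A state $v$ is an entrance if and only if $n\mid\nu_F(v)$.*
3. *If the name $ua$, with $a\in\Sigma$, is an entrance, then $u$ has position $x_a$, the least state of $N$ at which $a$ is unsupported.*

By parts 1 and 2, the size $n$ determines the blocks and the positions. We therefore speak of $n$-blocks and $n$-entrances.

**Proposition 1.** *Let $F$ be a system.*

1. *For each $n\in\Lambda(F)$ there is exactly one reduced pair $(F/n,\,F_n)$ with product $F$ and $|F_n|=n$. Both members are systems.*
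2. *If $n,m\in\Lambda(F)$ and $n\mid m$, then $F_m\cong L\circ F_n$ for some MM $L$.*

### B. Crossing Decompositions

**Theorem 1.** *Let $F$ be a system and let $n,m\in\Lambda(F)$, with neither dividing the other. Put $g=\gcd(n,m)$ and $\ell=\operatorname{lcm}(n,m)$. Then*

$$F\cong H\circ C_{\ell/g}\circ U$$

*for a counter $C_{\ell/g}$ and MMs $H$ and $U$ with $|U|=g$. In particular, $\Lambda(F)$ is closed under gcd and lcm.*

*Sketch of proof.* Give each state the pair of its positions in the two decompositions. By Lemma 2(3), this pair determines the path back to the last common entrance. So no pair repeats in the region belonging to one common entrance.

Suppose $n$ and $m$ are coprime. The size of the region is a multiple of $nm$, so every pair occurs exactly once. Every position of one machine is thus laid over every position of the other, and only counters are uniform enough to allow this. In general, a count first produces common pieces of size $g$. ∎

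### C. Unique Factorisation

**Theorem 2.** *Every system has a reduced prime layering, and any two are connected by a sequence of exchanges. In particular, they have the same number of layers and the same multiset of layer sizes. A layer that is not a capped counter occurs at the same depth in all of them.*

## IV. Computing the Layers

We count a comparison of costs as one operation.

**Algorithm 1: Layer($F$)**

1. If $|F|=1$, return the empty sequence.
2. Compute the tree of names and $\nu_F$.
3. Test the divisors $n>1$ of $|F|$ in increasing order, until one lies in $\Lambda(F)$.
4. Return Layer($F/n$) followed by $F_n$.

**Proposition 2.** *Algorithm 1 returns a reduced prime layering of a system $F$ in time $O(|\Sigma|\,|F|\,\tau)$, where $\tau=|F|^{o(1)}$ is the number of divisors of $|F|$. Among all layerings of $F$, it minimises both $\max_i|M_i|$ and $\sum_i|M_i|$.*

The maximum is the parameter $b_s$ in the complexity bounds of [1]. By Theorem 2, any order of splitting attains the same minima, provided it ends in a reduced prime layering.

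If the system is already layered, it need not be flattened.

**Proposition 3.** *Given layerings of two systems, with $S$ states in all their layers together, one can decide in time $|\Sigma|\,S^{1+o(1)}$ whether the systems are isomorphic.*

## V. Layers with Unrefined States

For $K\subseteq Q_M$, let $M\circ_K N$ be the flat machine obtained by refining only the states in $K$ by $N$. Its *blocks* are the copies of $N$.

Any single module can now be split off, so we must say which states the repeated part is meant to cover. Fix a nonempty set of states of $F$, called *sites*, such as the bottom-level states. A *grouping of size $n$* is an isomorphism $F\cong M\circ_K N$ that maps the sites onto $K\times A$, for some $A\subseteq Q_N$ with $|A|=n$.

**Proposition 4.** *Consider two groupings of the same sites of a system, of sizes $n\le m$, whose inner machines are strongly connected. Then the sites of each block of the first lie in one block of the second. In particular, $n\mid m$.*

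Thus no crossing occurs when the robot can always return to the entrance of a part without leaving it. Some such assumption is needed.

**Proposition 5.** *For every odd prime $p$ there is a system with $4^p-1$ sites whose grouping sizes are exactly $1$, $3$, $2^p-1$ and $4^p-1$.*

These sites form either $(4^p-1)/3$ groups of $3$, or $2^p+1$ groups of $2^p-1$. Neither hierarchy admits a further level of grouping, and their largest branching factors differ quadratically.

**Remark 1.** The start state must be fixed in Theorem 2. Take a one-input cycle with four states and consecutive costs $1,2,1,3$. Started just before a transition of cost $1$, it has two layers. Started elsewhere, it is prime.

## VI. Conclusion

### A. Summary

The reduced prime layers of a system are intrinsic, apart from the order of the lengths within runs of counters. They can be recovered in almost linear time. The reason is a specific feature of HiMMs: all exits by one input lead to the same place, so identical blocks can be parsed backwards in only one way.

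### B. Future Work

Algorithm 1 needs a transition table, and Proposition 3 needs layered descriptions. It is open whether hidden layers can be found in polynomial time from an arbitrary HiMM with identical machines, with counter lengths left unfactored. It would also be interesting to classify crossings when each depth has a bounded number of different machines.

## Appendix

### A. Reduced Layerings

An input is unsupported at $(q,p)$ in $M\circ N$ exactly when it is unsupported at both $q$ and $p$. This gives two facts.

- **(R1)** An input is total in $M\circ N$ if and only if it is total in $M$ or in $N$.
- **(R2)** $M\circ N$ has no transition on $a$ if and only if neither factor has one.

We also need a third.

- **(R3)** An input idle in $N$ is idle in $M\circ N$. An input idle in $M\circ N$ is idle in $M$ or in $N$.

For the second claim of (R3), if the input is total in $N$ then it is idle in $N$. Otherwise it reaches $M$ from every block, and so is idle in $M$.

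By (R1)–(R3), a sequence $(M_1,\dots,M_d)$ is reduced if and only if both $(M_1,\dots,M_{d-1})$ and the pair $(M_1\circ\dots\circ M_{d-1},\,M_d)$ are reduced. Moreover, replacing a member of a reduced sequence by a reduced layering of it gives a reduced sequence.

*Proof of Lemma 1.* First delete every transition whose input is total in a later member. These transitions are never taken.

Next treat $i=1,\dots,d-1$ in turn. If $a$ is idle in $M_i$ with cost $c$, delete its transitions from $M_i$. Wherever $a$ is unsupported in $M_{i+1}$, add a transition of cost $c$ to the start state of $M_{i+1}$. The product is unchanged.

This step preserves the condition on total inputs. Members before $M_i$ have no transition on $a$, because $a$ was total in $M_i$. Also, $a$ is not total in any member after $M_{i+1}$, because $M_i$ had transitions on $a$.

At the end, $M_d$ has no idle input by (R3). Each outcome is handled a bounded number of times. ∎

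### B. One Decomposition per Block Size

*Proof of Lemma 2.* Every transition supplied by $M$ ends at an entrance, and the start state is an entrance. So every word leading to $(q,p)$ has the form $uw$, where $u$ leads to $(q,s_N)$ in $F$ and $w$ leads to $p$ in $N$. Conversely, every such word leads to $(q,p)$. Hence $N$ is reachable. So is $M$, since only its transitions change the block. The order on words is compatible with concatenation, which proves part 1.

The names with prefix $ep$ consist of $\nu_N(p)$ states of its own block, together with whole blocks. We have $1\le\nu_N(p)\le n$, and $\nu_N(p)=n$ only for $p=\varepsilon$. This proves part 2.

For part 3, write $u=ep$. The entrance $ua$ differs from $e$, so it lies in another block, and $a$ is unsupported at $p$ in $N$. Then $ex_aa$ leads to the same state as $epa$. Since $epa$ is the least such word, $p=x_a$. ∎

*Proof of Proposition 1.* **Part 1.** Existence follows from Lemma 1, and reachability from Lemma 2. For uniqueness, let $(M,N)$ be a reduced pair with $|N|=n$. The entrances and positions depend only on $F$ and $n$.

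Call $(p,a)$ *uniform* if there are a position $p'$ and a cost $c$ with $\omega_F(ep,a)=(ep',c)$ for all entrances $e$. Pairs supported in $N$ are uniform. If an unsupported pair were uniform, then $p'=\varepsilon$ and $a$ would be idle in $M$. So the transitions of $N$ are exactly the uniform pairs, and $N$ is determined.

Identify the states of $M$ with the entrances. If $a$ is total in $N$, then $M$ has no transition on $a$. Otherwise

$$\omega_M(e,a)=\omega_F(ex_a,a).\tag{1}$$

So $M$ is determined too.

**Part 2.** Put $(M,N)=(F/n,F_n)$ and $(M',N')=(F/m,F_m)$, and let
$$Y=\{y\in Q_{N'}:n\mid\nu_{N'}(y)\}.$$
By Lemma 2, each $n$-block lies in one $m$-block. The $n$-entrances are the states $e'y$ with $e'$ an $m$-entrance and $y\in Y$.

Let $a$ be an input that is not total in $N$, and apply (1) at $e'y$. If $N'$ supports $a$ at $yx_a$, then $\omega_M(e'y,a)=(e'y',c)$, where $y'\in Y$ and $c$ do not depend on $e'$. Otherwise $\omega_M(e'y,a)=\omega_{M'}(e',a)$, which does not depend on $y$. On the remaining inputs $M$ has no transitions. Hence $M$ is a product whose inner factor has state set $Y$, of size $m/n$.

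Let $(H,L)$ be the reduced pair of $M$ with $|L|=m/n$. Then $(H,\,L\circ N)$ is reduced by (R1)–(R3). Part 1 gives $F_m\cong L\circ N$. ∎

### C. Crossing Decompositions

*Proof of Theorem 1.* Write $F\cong M\circ N\cong M'\circ N'$ with $|N|=n$ and $|N'|=m$. Let $\pi(v)$ and $\pi'(v)$ be the two positions of a state $v$. Put $\alpha=n/g$ and $\beta=m/g$. These numbers are coprime and at least $2$.

For a common entrance $f$, let $T_f$ be the set of states whose longest prefix that is a common entrance is $f$. The start state is a common entrance, so these sets partition $Q_F$. Each is a union of $n$-blocks and a union of $m$-blocks. Hence $\ell$ divides $|T_f|$.

**Step 1: the map $v\mapsto(\pi(v),\pi'(v))$ is injective on $T_f$.**

Only $f$ has the pair $(\varepsilon,\varepsilon)$. Any other state of $T_f$ has the form $v=ua$ with $u\in T_f$. At least one of its positions is nonempty and ends in $a$, so the pair determines $a$.

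The pair also determines $\pi(u)$. If $\pi(v)\neq\varepsilon$, delete its last letter. If $\pi(v)=\varepsilon$, then $\pi(u)=x_a$ by Lemma 2(3). The same holds for $\pi'(u)$. By induction on length, the pair determines $v$.

**Step 2: common pieces of size $g$.**

Call $v$ a *head* if $g\mid\nu_F(v)$. The *piece* of a head $v$ is the set of states whose longest prefix that is a head is $v$. The size of a piece is a positive multiple of $g$. All entrances are heads, so each piece lies in one $n$-block and in one $m$-block.

Let $P=\{p\in Q_N:g\mid\nu_N(p)\}$, and define $P'$ likewise for $N'$. By Lemma 2(2),
$$v\text{ is a head}\iff\pi(v)\in P\iff\pi'(v)\in P'.$$
An $n$-block thus contains $|P|$ pieces, so $|P|\le\alpha$.

The $m$-entrances in $T_f$ are heads. By Step 1 they have distinct positions in $N$. Therefore
$$\alpha=\ell/m\le|T_f|/m\le|P|\le\alpha.$$
So $|T_f|=\ell$, $|P|=\alpha$, and every piece has size $g$. Symmetrically, $|P'|=\beta$. Thus $T_f$ has $\ell/g=\alpha\beta$ heads, and Step 1 gives:

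$(\ast)$ Every pair in $P\times P'$ belongs to exactly one head of $T_f$.

**Step 3: the pieces form a row.**

For a head $v$, consider the set of words $u$ such that $vu$ lies in the piece of $v$. This set is a function of $\pi(v)$ alone, and also a function of $\pi'(v)$ alone. By $(\ast)$ it is the same set $Q_U$ for all heads.

For a head $v\ne f$ in $T_f$, consider the word leading from the previous head to $v$ in the tree of names. It is a function of $\pi(v)$ when $\pi(v)\ne\varepsilon$, and a function of $\pi'(v)$ when $\pi'(v)\neq\varepsilon$. Both $P\setminus\{\varepsilon\}$ and $P'\setminus\{\varepsilon\}$ are nonempty. By $(\ast)$, both functions therefore have one common constant value $z$.

Consequently, the states of $T_f$ are
$$[j,u]:=fz^ju,\qquad 0\le j<\alpha\beta,\quad u\in Q_U.$$
The positions of $[j,u]$ are $z^{j\bmod\alpha}u$ and $z^{j\bmod\beta}u$.

**Step 4: the transitions.**

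Fix $u\in Q_U$ and $a\in\Sigma$. Let $S$ be the set of $i\in\{0,\dots,\alpha-1\}$ such that $N$ supports $a$ at $z^iu$. Define $S'\subseteq\{0,\dots,\beta-1\}$ likewise for $N'$.

Each $i\in S$ has a triple $(d,u',c)$, with $0\le i+d<\alpha$, such that
$$\omega_F([j,u],a)=([j+d,u'],c)\tag{2}$$
for every $f$ and every $j\equiv i\pmod\alpha$. If instead $j\bmod\alpha\notin S$, the outcome is $\emptyset$ or leads to an $n$-entrance. The corresponding statements hold for $S'$.

Call the outcome at $[j,u]$ *outer* if $a$ is unsupported there in both $N$ and $N'$. An outer outcome is $\emptyset$ or leads to a common entrance.

*Suppose exactly one of $S$ and $S'$ is empty*, say $S'$. Apply (2) at $j=i$ and $j=i+\alpha$ for some $i\in S$. Both targets must be $m$-entrances. This gives $\beta\mid\alpha$, a contradiction.

*Suppose both are empty.* Then all outcomes at the states $[j,u]$ are outer. They agree within each $n$-block and within each $m$-block. Consecutive pieces of $T_f$ share a block, so the outcomes agree throughout $T_f$. We say that $(u,a)$ has type *free*.

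*Suppose both are nonempty.* By the Chinese remainder theorem, all elements of $S$ and $S'$ have the same triple $(d,u',c)$.

If $i\notin S$, choose $j\equiv i\pmod\alpha$ with $j\bmod\beta\in S'$. Then (2) holds at $j$, and its target is an $n$-entrance. Hence
$$i\notin S\ \Longrightarrow\ u'=\varepsilon\ \text{ and }\ \alpha\mid i+d.\tag{3}$$
So at most one residue is missing from $S$. The condition $0\le i+d<\alpha$ fails for $|d|$ residues, so $|d|\le1$. If $d=-1$, then $0\notin S$, and (3) gives $\alpha\mid1$, which is false. The same reasoning applies to $S'$. Three types remain.

- *Step:* $d=1$. The missing residues are $\alpha-1$ and $\beta-1$. The outcome is $([j+1,\varepsilon],c)$ for $j<\alpha\beta-1$, and is outer at $j=\alpha\beta-1$.
- *Hold:* $d=0$, and $0$ is missing from both sets. The outcome is $([j,\varepsilon],c)$ for $j>0$, and is outer at $j=0$.
- *Inner:* $d=0$, and one of the sets has no missing residue. The outcome is $([j,u'],c)$ for all $j$.

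**Step 5: assembling the factors.**

Fix $a$, and consider all $u$ for which $(u,a)$ is not inner. We claim that they have the same type and, for step and hold, the same cost $c$.

Let $h=[\alpha,\varepsilon]$ be the second $n$-entrance in $T_f$. It is not a common entrance. By Step 4:

- for type step, $\omega_M(f,a)=(h,c)$;
- for type hold, $\omega_M(f,a)$ does not lead to $h$, and $\omega_M(h,a)=(h,c)$;
- for type free, neither of these outcomes leads to $h$.

These alternatives exclude one another and do not mention $u$, which proves the claim. The outer outcome in $T_f$ is also independent of $u$. It is the outcome of $a$ in $M$ at the last $n$-block of $T_f$ for type step, and at the first $n$-block otherwise.

Let $U$ have states $Q_U$, start state $\varepsilon$, and the inner transitions. Let $C_{\alpha\beta}$ give each input its common type and cost. Let $H$ have the common entrances as states, start state $\varepsilon$, and the outer outcomes as outcomes. An input that is total in $U$ is left unsupported in both $C_{\alpha\beta}$ and $H$. The last letter of $z$ is a step input, so $C_{\alpha\beta}$ is a counter.

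By Step 4, the map $(f,j,u)\mapsto fz^ju$ is an isomorphism from $H\circ C_{\alpha\beta}\circ U$ to $F$. Its inner factors $U$ and $C_{\alpha\beta}\circ U$ show that $g,\ell\in\Lambda(F)$. ∎

### D. Unique Factorisation

We record three properties of a capped counter $I\circ C_p$ with $p\ge2$.

- It determines its signature and $I$. The step inputs move $0$ to $1$, and the hold inputs fix $1$. The cap is read off at the pairs unsupported in $C_p$.
- Its total inputs are those supported in $I$.
- Its idle inputs are the hold inputs $a$ that $I$ supports at cost $c_a$.

Neither of the last two sets depends on $p$. So exchanges preserve reducedness. Also, $I\circ C_p$ is prime exactly when $p$ is a prime number, so exchanges preserve primality.

*Proof of Theorem 2.* We use induction on $|F|$. The case $|F|=1$ is trivial.

For existence, let $n$ be the least element of $\Lambda(F)\setminus\{1\}$. Then $F_n$ is prime, since a factorisation of it would give a smaller element. Append $F_n$ to a reduced prime layering of $F/n$.

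For uniqueness, take two reduced prime layerings whose bottom layers have sizes $n$ and $m$. By Proposition 1(1), these layers are $F_n$ and $F_m$. The remaining layers form reduced prime layerings of $F/n$ and $F/m$. If $n=m$, induction finishes the proof.

Suppose $n\ne m$. By Proposition 1(2) and primality, neither number has a proper divisor in $\Lambda(F)$ other than $1$. So neither divides the other, and Theorem 1 applies. It gives $g\in\Lambda(F)$, which forces $g=1$. The one-state factor $U$ has no transitions, because $F$ has no idle input. Thus $F\cong H\circ C_{nm}$. Every divisor of $nm$ now lies in $\Lambda(F)$, so $n$ and $m$ are prime numbers.

Write $H\cong H_0\circ I$, where the one-state MM $I$ carries the idle inputs of $H$, and $H_0$ is $H$ without their transitions. The sequences
$$(H_0,\ I\circ C_m,\ C_n)\qquad\text{and}\qquad(H_0,\ I\circ C_n,\ C_m)$$
both have product $F$. They are reduced by the properties above, since an idle input of a middle member would be idle in $I\circ C_{nm}$, and hence in $F$.

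Replace $H_0$ in both by the same reduced prime layering. This gives two reduced prime layerings of $F$ that differ by one exchange. Their bottom sizes are $n$ and $m$. By the case of equal bottom sizes, each is connected by exchanges to one of the given layerings. ∎

### E. Computing the Layers

*Proof of Proposition 2.* Correctness is the existence part of Theorem 2.

Breadth-first search, with inputs taken in order, gives the tree of names without writing out the words. To test a divisor $n$, proceed as follows.

1. Cut the tree above every $v$ with $n\mid\nu_F(v)$.
2. Check that every part has $n$ states and is the same labelled tree as the part at the root.
3. Find the uniform pairs, as in the proof of Proposition 1.
4. For each part and input, check that the other pairs share one outcome, which is $\emptyset$ or leads to the top of a part.

By Lemma 2 and Proposition 1, these checks succeed if $n\in\Lambda(F)$. If they succeed, they exhibit $F$ as a product, and give $F_n$ and $F/n$. One test takes time $O(|\Sigma|\,|F|)$. Each recursive call replaces $|F|$ by a proper divisor, so the total time is as stated.

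For optimality, take any layering and reduce it. Each layer is then a system, by Lemma 2. Replace each by a reduced prime layering. This increases neither the largest size nor the sum of the sizes, since $x+y\le xy$ for $x,y\ge2$. By Theorem 2, the resulting sizes are those found by the algorithm. ∎

*Proof of Proposition 3.* Reduce both layerings and apply Algorithm 1 to each layer. This gives two reduced prime layerings in the stated time.

Call a maximal interval of layers a *run* if each two consecutive layers in it admit an exchange. Runs can be found in linear time by reading off signatures and caps. An exchange preserves the signature and cap at every depth, and hence preserves the runs. Exchanges can permute the lengths within a run arbitrarily.

Sort the lengths within each run. By Theorem 2, the systems are isomorphic exactly when the resulting sequences agree layer by layer. Two layers are compared in linear time by matching states with equal names. ∎

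### F. Layers with Unrefined States

*Proof of Proposition 4.* We first show that intersecting blocks $B$ and $B'$ with different entrances $e$ and $e'$ are nested.

Follow a path from the start state until it first meets $B\cup B'$. The state reached is the entrance of each of the two blocks that contains it. By symmetry, we may assume that it is $e$, and then $e\notin B'$. A path within $B$ from $e$ to $B\cap B'$ must pass through $e'$, so $e'\in B$. Every state of $B'$ reaches $e'$ within $B'$. If such a state lay outside $B$, that path would pass through $e\notin B'$. Hence $B'\subseteq B$.

Now suppose a block $B$ of the first grouping has sites in two blocks of the second. One of these, say $B'$, has a different entrance from $B$. It cannot contain $B$, because $B$ meets the other block. So $B'\subseteq B$. Then $B$ contains the $m$ sites of $B'$ and at least one more, contradicting $n\le m$. ∎

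*Proof of Proposition 5.* Let the sites form a complete binary tree with $2p$ levels, with the root as start state. Put $r=2^p$ and use inputs $a,b,c_1,\dots,c_r$.

At every site, each of $a$ and $b$ leads to the first state of its own passage $t_1,\dots,t_r$. The input $c_i$ moves $t_i$ to $t_{i+1}$, where $t_{r+1}$ is the corresponding child site. In the passages below the leaves, $c_r$ is unsupported at $t_r$. All other transitions are self-loops, and all costs are $1$.

For $h\in\{2,p\}$, build $N$ from $h$ levels of sites and the passages between them. Of the $2^h$ passages below its last level, include the first $i$ states of the $i$th. Leave $c_i$ unsupported at the last included state of that passage, and keep all other transitions.

The exits of $N$ use different inputs, so an outer machine can send each to its proper target. That machine keeps the remaining passage states unrefined. This gives a grouping of size $2^h-1$. Sizes $1$ and $4^p-1$ are trivial.

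Conversely, the transition graph without its loops is a tree, and each block of a grouping is a subtree. So the sites of each block form a connected part of the binary tree. A part with no other part below it is a full subtree, and has $2^h-1$ sites for some $h$. This number divides $2^{2p}-1$, so $h\mid2p$. Hence $h\in\{1,2,p,2p\}$. ∎
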